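# ZO-Flood: Constrained Nonconvex Zeroth-Order Optimization Has Minimax Rate $d\,T^{-1/2-2/d+O(1/d^2)}$

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Zeroth-order (ZO) methods minimize an expected loss using only differences of sampled function values. Consider a smooth nonconvex objective in $d$ variables whose sampled partial derivatives are bounded. With $T$ queries, the standard methods [5], [7], [8] bring the squared gradient norm, or its projected analogue, down to order $d/\sqrt T$.

Chua and Yin [6] add a learning rate clip to ZO-AdaMM [5] and state a bound of $O(d^2/T)$. They interpret it as an exchange in which a worse dependence on $d$ buys faster convergence in $T$, and they leave the constrained nonconvex case open. Their convergence measure is weighted by a step size of order $t^{-1/2}$, so for the unweighted gradient the bound still corresponds to $T^{-1/2}$.

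With exact oracles, such an exchange exists. Vavasis [12] beat gradient descent on the cube in every fixed dimension, and faster trapping methods appear in [3], [10]. Recently, Ou [11] determined the randomized exponent on the cube, and [11], [15] showed that gradient descent is optimal on $\mathbb R^d$ already in constant dimension.

With noisy oracles, the lower bounds that match the standard methods need a dimension that grows as the error shrinks. The growth is polynomial in [2], [13] and logarithmic in [14]. We therefore ask: how much faster than $T^{-1/2}$ can any ZO method converge in dimension $d$, and when is $1/T$ possible?

## II. Our Contributions

We work under the assumptions of [6] and compare all algorithms. For the constrained problem on the unit ball, we prove that the minimax squared gradient mapping $\mathcal R_B(d,T)$ satisfies

$$\tilde\Omega\Big(d\,T^{-\frac12-\frac2{d-9}}\Big)\le \mathcal R_B(d,T)\le \tilde O\Big(d\,T^{-\frac12-\frac2{d+8}}\Big).$$

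The upper bound holds for every $d$, and the lower bound holds for every $d$ above an absolute constant. The hidden factors are polylogarithmic in $T$ and do not depend on $d$. Thus the standard rate can be beaten polynomially in every fixed dimension, and the best possible gain in the exponent is $2/d+O(1/d^2)$. For $d\ge\sqrt{\log T}$ the rate is $\tilde\Theta(d\,T^{-1/2-2/d})$.

We also prove that the rate $1/T$ is attainable, up to logarithms, if and only if $d\le3$. Without constraints, the rate is $\tilde\Theta(d/\sqrt T)$ as soon as $d\ge C\log\log T$.

The main tool is a black-box amplification lemma. It turns one hard instance into a sequence of many copies, at the price of six additional coordinates and a modest increase in radius.

## III. Preliminaries

### A. The ZO Oracle

We minimize $f(x)=\mathbb E_\xi f(x;\xi)$ over a closed convex set $\mathcal X\ni0$. A query is a pair $x,x'\in\mathbb R^d$. Its answer is $f(x';\xi)-f(x;\xi)$ for a fresh sample $\xi$, which is the quantity used by the gradient estimator of [5], [6]. Algorithms may be adaptive and randomized.

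We write $|\cdot|$ for the Euclidean or operator norm and $B(r)$ for the closed ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants. We assume $T\ge\max(d^2,3)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $(C\log T)^C$.

### B. The Gradient Mapping

With $\Pi_{\mathcal X}$ the Euclidean projection, let

$$\mathcal G(x)=x-\Pi_{\mathcal X}(x-\nabla f(x)).$$

This equals $\nabla f(x)$ when $\mathcal X=\mathbb R^d$. Testing the optimality condition of the projection against the point $0$ gives

$$\langle\nabla f(x),x\rangle\le|\mathcal G(x)|\,(|\nabla f(x)|+|x|).\tag{1}$$

### C. Projected Descent

Our subroutine is mini-batch projected gradient descent, as in [8]. It has a target accuracy $\epsilon\in(0,1]$.

**Algorithm 1** Descend$(x,\Delta)$

1. Estimate $\nabla f(x)$ to within $\epsilon/4$ by a vector $g$, and set $x^+=\Pi_{\mathcal X}(x-g)$.
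2. If $|x^+-x|\le\epsilon$, halt the whole algorithm and output $x$. Otherwise set $x=x^+$.
3. Repeat these steps $\lceil4\Delta/\epsilon^2\rceil$ times in all, then return $x$.

## IV. ZO-Flood

ZO-Flood combines the grid warm start of Vavasis [12] with the random sampling of Aldous [1]. Sampling finds a level below which few cells lie. A short descent gets beneath that level, and the connected set of low cells is then small enough to explore completely.

Let $\mathcal X=B(1)$ and $h\in(0,1]$, and normalize $f(0)=0$. Take a maximal $\sqrt h/4$-separated subset of $\mathcal X$. The *cells* are the closed balls of radius $\sqrt h/4$ about its $M$ points, intersected with $\mathcal X$. Two cells are adjacent if they meet.

To *examine* cell $i$, estimate $f$ to within $h/4$ and $\nabla f$ to within $\sqrt h$ at its center. Record the minimum $v_i$ and a minimizer $x_i$ of the resulting affine model over the cell. No cell is examined twice.

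**Algorithm 2** ZO-Flood

1. Examine $\lceil3\sqrt M\log T\rceil$ uniformly random cells. Let $i^*$ be the one with the smallest $v_i$, and call cell $i$ *low* if $v_i<v_{i^*}$.
2. Set $x'=\mathrm{Descend}(x_{i^*},5h)$.
3. Starting from a cell containing $x'$, find its connected component of low cells by breadth-first search.
4. Run $\mathrm{Descend}(x_j,5h)$, where $j$ minimizes $v_j$ over that component.

## V. Convergence Analysis

We use the two assumptions of [6], with their constants set to one.

- **A1**: Every $f(\cdot;\xi)$ has a 1-Lipschitz gradient.
- **A2**: $\|\nabla f(x;\xi)\|_\infty\le1$ for all $x$ and $\xi$.

Let $\mathcal R_B(d,T)$ be the infimum, over $T$-query algorithms with output $\hat x\in\mathcal X=B(1)$, of the worst-case value of $\mathbb E|\mathcal G(\hat x)|^2$. Define $\mathcal R_\infty(d,T)$ in the same way for $\mathcal X=\mathbb R^d$ and $f(0)-\inf f\le1$. All proofs are in the Appendix.

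### A. Upper Bounds

**Lemma 1.** *With failure probability at most $T^{-3}$, one can estimate $f(x')-f(x)$ to within $\delta$ using $\tilde O(1+d|x'-x|^2/\delta^2)$ queries, and $\nabla f(x)$ to within $\delta\le1$ using $\tilde O(d^2/\delta^2)$ queries.*

**Lemma 2.** *If its estimates are accurate, Descend$(x,\Delta)$ either outputs a point with $|\mathcal G|\le2\epsilon$ or decreases $f$ by at least $\Delta$. The polygonal path through its iterates stays in $\{f\le f(x)\}$.*

**Proposition 3.** *For every $d\ge1$,*

$$\mathcal R_B(d,T)\le\tilde O\big(d\,T^{-\frac12-\frac2{d+8}}\big),\qquad \mathcal R_\infty(d,T)\le\tilde O\big(d/\sqrt T\big).$$

*For $d\le3$, both quantities are $\tilde O(1/T)$.*

### B. Mazes

Our hard instances are random functions $G:\mathbb R^m\to\mathbb R$ with a random *exit* $q$. Given a *height* $h$ and a *radius* $\rho$, we require the following.

- **(M1)** $\nabla G$ is 1-Lipschitz. On $B(3\rho)$ we have $|G|\le h$ and $|\nabla G|\le\sqrt h$.
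- **(M2)** $|q|\le\rho/2$ and $\nabla G(q)=0$. Also $|\nabla G(y)|\ge1$ if $|y-q|\ge\rho^{1/4}$, and $\langle\nabla G(y),y\rangle\ge|y|$ if $|y|\ge\rho$.
- **(M3)** $\langle\nabla G(y),y-q\rangle\ge|y-q|$ if $\rho^{1/4}\le|y-q|\le\rho^{3/4}$.

A *lock* describes a place where an algorithm can get stuck. It consists of a $\sigma$-field $\mathcal F_j$ and a comparison function

$$G^j=A^j+\langle\theta^j,V^j\rangle.$$

Here $A^j$ and $V^j$ are $\mathcal F_j$-measurable $C^1$ maps, and the *key* $\theta^j$ is a random point of the unit ball of $\mathbb R^k$. Informally, $\mathcal F_j$ is what precedes the lock and $G-G^j$ is what lies behind it.

Put $[u]_h=|\nabla u|^2+|u|^2/h$, and define the weight

$$w_j(y)=[V^j]_h(y)+100^k\,\mathbb E\big([G-G^j]_h(y)\mid\mathcal F_j\big).\tag{2}$$

We call $G$ a *maze with $N\le h$ locks and leak $\Lambda$* if (M1)–(M3) hold and the locks satisfy two further conditions.

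- **(M4)** $\sum_{j=1}^Nw_j(y)\le\Lambda$ for all $y\in B(3\rho)$.
- **(M5)** $\mathbb P(|q-y|\le u\mid\mathcal F_j)\le(C_0u/\rho)^{m-6}$ for all $j,y,u$.

The absolute constant $C_0$ is fixed in the proof of Lemma 8. A maze is *global* if (M4) and the gradient bound in (M1) hold on all of $\mathbb R^m$.

**Lemma 4.** *Let $G:\mathbb R^d\to\mathbb R$ have a 1-Lipschitz gradient and satisfy (M2). Suppose it has $N$ locks whose weights (2), taken with $h=\infty$, sum to at most $\Lambda$ everywhere, and that $\mathbb P(|q-y|\le\rho^{1/4}\mid\mathcal F_j)\le100^{-k}$ for all $j,y$. Let $\epsilon\sup|\nabla G|\le1/2$ and*

$$T\le\frac{Nk^2}{64\Lambda\epsilon^2\log(16dT)}.\tag{3}$$

*Assume that $\mathcal X=\mathbb R^d$, or that $\mathcal X\supseteq B(1)$ and $\epsilon\rho\le1/2$. Then every $T$-query algorithm has $\mathbb E|\mathcal G(\hat x)|^2\ge\epsilon^2/8$ on some realization of $f(x)=\epsilon^2G(x/\epsilon)$, with samples satisfying A1 and A2.*

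We next place copies of $G$ in sequence along a new coordinate $t$, which we call time. Each copy sits in a hidden room, and the way out of the room is at that copy's exit.

Let $G$ satisfy (M1)–(M3). Choose an integer $n\ge1$ and numbers $H,R$ such that, with $W=\sqrt H$,

$$H\text{ exceeds a large absolute constant},\qquad 2W\le\rho\le R/12,\qquad n\max(h,R)\le H.\tag{4}$$

Let $\chi(u)$ equal $1$ for $u\le0$, $1-2u^2$ on $[0,\frac12]$, $2(1-u)^2$ on $[\frac12,1]$, and $0$ for $u\ge1$. On $[0,1]$,

$$|\chi'|=4\min(u,1-u),\qquad \chi'^2=8\min(\chi,1-\chi),\qquad u^2\le1-\chi\le2u^2.\tag{5}$$

Define the bumps

$$\Phi_{p,r}(y)=\chi\Big(\frac{|y-p|-r}{W+r}\Big).$$

Let $\phi$ be the radial function that vanishes on $B(R/2)$, whose radial slope rises linearly to 1 at $|y|=R$ and then stays at 1.

Take copies $(G_i,q_i)_{i\le n}$ of $(G,q)$ and points $p_1,\dots,p_{n+1}$ uniform on $B(R/4)$, all independent. Put

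$$e_0=0,\qquad e_i=p_i+q_i,\qquad a_1=2H,\qquad a_{i+1}=a_i+h-G_i(q_i).$$

The *chain* is

$$F(t,y)=t+\phi(y)-D(t,y),$$

where the depth $D$ is defined phase by phase. In the opening phase $-W\le t\le R$, set $D=(a_1+2t)\Phi_{0,\,2R\chi(t/R)}$.

Stages $i=1,\dots,n$ follow, each with the four phases below. In the table, $a=a_i+2t$, the function $G_i$ is evaluated at $y-p_i$, and $\lambda=1-\chi(\text{elapsed time}/\text{duration})$ rises from 0 to 1 during each phase.

| Phase | Duration | $D(t,y)$ |
|---|---|---|
| Travel | $R$ | $a\,\Phi_{(1-\lambda)e_{i-1}+\lambda p_i,\,0}$ |
| Widen | $\rho$ | $a\,\Phi_{p_i,\lambda\rho}$ |
| Enter | $\rho$ | $(a+\lambda(h-G_i))\,\Phi_{p_i,\rho}$ |
| Leave | $\rho$ | $(1-\lambda)(a+h-G_i)\,\Phi_{p_i,\rho}+\lambda(a_{i+1}+2t)\,\Phi_{e_i,0}$ |

After stage $n$, run the Travel phase with $i=n+1$, and denote its end time by $t^*-W$. In the closing phase $t^*-W\le t\le t^*+W/2$, set

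$$D=a(t)\,\Phi_{p_{n+1},0},\qquad a(t)=a_{n+1}+2t+H\chi(|t-t^*|/W).$$

The schedule is deterministic, and $t^*+W\le5nR$. Let $t^\dagger=t^*+1/4$.

**Lemma 5.** *On $[-W,t^*+W/2]\times B(2R)$, we have $|F|\le CH$ and $|\nabla F|\le CW$, and $\nabla F$ is $C$-Lipschitz. On this set:*

1. *$|\nabla F|\ge c$ outside the unit ball about $(t^\dagger,p_{n+1})$.*
2. *$\partial_tF=-1$ for $t\le0$, and $\partial_tF\ge1$ for $t\ge t^*+W/4$.*
3. *Within distance $W/4$ of $(t^\dagger,p_{n+1})$, we have $F=\mathrm{const}+2(t-t^\dagger)^2+2a(t)|y-p_{n+1}|^2/H$.*

The time axis is about $n$ times too long to fit in a ball of radius $R$, so we wind it along a spiral.

**Lemma 6.** *If $n\le(R/W)^3$, there is a smooth unit-speed curve $\Gamma:[-W,5nR]\to\mathbb R^6$ with $\Gamma(0)=0$ and*

$$|\Gamma|\le CR,\qquad \operatorname{sign}(t)\tfrac{d}{dt}|\Gamma|\ge c/n\ \ (t\ne0),\qquad |\Gamma^{(l)}|\le(10W)^{1-l}\ \ (l=2,3,4),$$

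*whose normal discs of radius $5W$ are pairwise disjoint.*

**Lemma 7.** *Assume (4). Take either $(\ell,R_o)=(1,nR)$, or $(\ell,R_o)=(6,R)$ with $n\le(R/W)^3$. There are absolute constants $K,C_1,C_2\ge1$ and a function $G^+$ on $\mathbb R^\ell\times\mathbb R^m$ that satisfies (M1) and (M2) with height $C_1H$ and radius $C_2R_o$. Its gradient bound holds everywhere, and (M3) holds if $R_o\le H^{0.6}$. The last $m$ coordinates of its exit are $Kp_{n+1}$, and*

$$K^{-3/2}G^+(Kx,Ky)=P(x,y)-\Psi(x,y)\,D(t(x),y).\tag{6}$$

*Here $P,\Psi,t$ are deterministic, $0\le\Psi\le1$, $|\nabla\Psi|\le C/W$, and $|\nabla t|\le2$ on the support of $\Psi$. If $\ell=1$, then $t(x)=x$ and $\Psi=1$ on $[0,t^*]\times B(R)$.*

**Lemma 8 (Amplification).** *Let $G$ be a maze in dimension $m\ge\max(k,12)$ with $N$ locks and leak $\Lambda$. Assume (4), $n\le(R/W)^3$, $R\le H^{0.6}$, and*

$$\min(\rho/W,\,R/\rho)\ge C_3H^{2/(m-6)}\tag{7}$$

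*for a large absolute constant $C_3$. Then $G^+$, with $\ell=6$, is a global maze in dimension $m+6$ with $nN$ locks, the same key dimension, and leak $C(\Lambda+1)$.*

**Lemma 9.** *There are absolute constants $d_0,H_*$ with the following property. For $d\ge d_0$ and $H>H_*$, there is a global maze in dimension $d$ with height $H$, radius $\rho=CH^{1/2+4/(d-12)}$, key dimension $k\in[3d/4,d-6]$, and*

$$N/\Lambda\ge H^{1-e^{-cd}}/(C\log H)^C.$$

### C. Constrained Nonconvex Optimization

**Proposition 10.** *For every $d$ above an absolute constant,*

$$\tilde\Omega\big(d\,T^{-\frac12-\frac2{d-9}}\big)\le\mathcal R_B(d,T)\le\tilde O\big(d\,T^{-\frac12-\frac2{d+8}}\big).$$

**Proposition 11.** *For $d\le3$, both $\mathcal R_B(d,T)$ and $\mathcal R_\infty(d,T)$ are $\tilde\Theta(1/T)$. For every $d\ge4$, both are $\tilde\Omega(T^{-52/53})$.*

Remark 1. The constrained upper bounds use only $\mathcal X\subseteq B(1)$, and Lemma 4 uses only $\mathcal X\supseteq B(1)$. By rescaling, the exponents in Proposition 10 hold at fixed $d$ for every convex body, including the boxes used in black-box attacks.

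### D. Unconstrained Nonconvex Optimization

**Proposition 12.** *For every $d$ above an absolute constant,*

$$\mathcal R_\infty(d,T)\ge\tilde\Omega\big(d\,T^{-1/2-e^{-cd}}\big).$$

*In particular, $\mathcal R_\infty(d,T)=\tilde\Theta(d/\sqrt T)$ when $d\ge C\log\log T$.*

Remark 2. The joint lower bound of [13] requires $d\gtrsim\epsilon^{-2}$, and it also charges the algorithm for one hidden direction per stage. Sequences of hidden rooms appear in [14]. Both papers allow a sample to be reused, which our oracle does not, so our bounds do not subsume theirs.

## VI. Conclusions and Future Work

The exchange of dimension for iterations suggested in [6] exists, and on a ball it is worth $2/d+O(1/d^2)$ in the exponent. It reaches the rate $1/T$, up to logarithms, exactly when $d\le3$. No learning rate rule can reach that rate in a higher dimension.

We have not determined the exact exponent for any individual $d\ge4$. We also did not optimize the logarithmic factors or the dimension threshold in Lemma 9, which is large.

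## References

[1] David Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11(2), 1983.

[2] Yossi Arjevani, Yair Carmon, John C. Duchi, Dylan J. Foster, Nathan Srebro, and Blake Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[3] Sébastien Bubeck and Dan Mikulincer. How to trap a gradient flow. In *Conference on Learning Theory*, 2020.

[4] Imre Csiszár and János Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, second edition, 2011.

[5] Xiangyi Chen, Sijia Liu, Kaidi Xu, Xingguo Li, Xue Lin, Mingyi Hong, and David Cox. ZO-AdaMM: Zeroth-order adaptive momentum method for black-box optimization. *Advances in Neural Information Processing Systems*, 32, 2019.

[6] Albert Chua and Liping Yin. ZO-AdaBound: An adaptive zeroth-order optimization algorithm with a learning rate clip. Manuscript.

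[7] Saeed Ghadimi and Guanghui Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.

[8] Saeed Ghadimi, Guanghui Lan, and Hongchao Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Mathematical Programming*, 155, 2016.

[9] Stefan Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, 2001.

[10] Alexandros Hollender and Manolis Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Conference on Learning Theory*, 2023.

[11] Weiming Ou. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. *arXiv:2612.42959*.

[12] Stephen A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3(1), 1993.

[13] Yuxuan Xia and Xiao-Tong Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. *arXiv:2610.19652*, 2026.

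[14] Haihan Zhang, Wendao Wu, Chenheng Zhang, Yanyi Li, Chunyuan Zheng, Cong Fang, Haoxuan Li, and Zhouchen Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. *arXiv:2610.00275*, 2026.

[15] Gradient descent is optimal for nonconvex optimization when $d\ge7$. *arXiv:2612.39689*, 2026.

## Appendix

### A. Proof of Lemma 1

*Proof.* By A2, each answer is at most $\|x'-x\|_1\le\sqrt d\,|x'-x|$ in absolute value. Hoeffding's inequality gives the first claim.

For the second, use coordinate difference quotients with step $\delta/\sqrt d$. Each is bounded by 1 and has bias at most $\delta/(2\sqrt d)$. Averaging $\tilde O(d/\delta^2)$ of them per coordinate suffices. □

### B. Proof of Lemma 2

*Proof.* Projections are nonexpansive, so halting implies $|\mathcal G(x)|\le5\epsilon/4$. Otherwise $u=x^+-x$ satisfies $|u|>\epsilon$ and $\langle g,u\rangle\le-|u|^2$. For $s\in[0,1]$, this gives

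$$f(x+su)\le f(x)-\tfrac34s|u|^2+\tfrac12s^2|u|^2\le f(x)-s\epsilon^2/4.$$

Both claims follow. □

### C. Proof of Proposition 3

*Proof.* We cap every procedure at $T$ queries. Failures have total probability $O(T^{-2})$ and $|\mathcal G|^2\le d$, so we may assume that all estimates are accurate. It suffices to count the queries needed to reach $|\mathcal G|\le C\epsilon$ for $\epsilon\le1$, since $|\mathcal G(0)|\le2$ in both settings.

*The unconstrained bound.* Descend$(0,2)$ must halt, and it uses $\tilde O(d^2\epsilon^{-4})$ queries.

*The constrained bound.* Put $h=15^4\epsilon^{16/(d+12)}$. If $h>1$, estimate $\nabla f(0)$ to within $1/2$. The resulting linear model is within 1 of $f$ on $\mathcal X$, so Descend with $\Delta=3$, started at its minimizer, halts after $\tilde O(d^2\epsilon^{-4})$ queries.

If $h\le1$, run Algorithm 2. Each affine model is within $h$ of $f$ on its cell. Hence $f\ge v_i-h$ on cell $i$, and $f(x_i)\le v_i+h$.

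If step 2 does not halt, then $f(x')\le v_{i^*}-4h$. So the cell containing $x'$ is low, and $f(x_j)\le v_{i^*}-2h$.

Suppose the path of step 4 left the union of the component's cells. It would then meet an adjacent cell outside the component. That cell has been examined, and its value would be at most $v_{i^*}-h$, so it would be low. This is a contradiction. Thus $f\ge v_j-h\ge f(x_j)-2h$ along the path, and step 4 halts.

With probability at least $1-T^{-3}$, step 1 samples one of the $\lceil\sqrt M\rceil$ cells with the smallest values, where we regard all estimates as drawn in advance. Then at most $\sqrt M$ cells are low. By volume comparison, $M\le(9/\sqrt h)^d$ and each cell has at most $5^d$ neighbors. The total cost is

$$\tilde O\big(15^dh^{-d/4}\,d^2h^{-2}+d^2h\epsilon^{-4}\big)=\tilde O\big(d^2\epsilon^{-4(d+8)/(d+12)}\big).$$

Solving for $\epsilon^2$ gives the claim, because $d^{4/(d+8)}\le C$.

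*The case $d\le3$.* We combine the parallel trap of [3], [10] with multilevel estimation [9]. Let $S=\lceil C\log(2/\epsilon)\rceil$ and $\epsilon_s=\epsilon(1+s/S)$. After $s$ rounds we have a box $Q$ and a point $x\in Q\cap\mathcal X$ such that

$$\psi(y):=f(y)-f(x)+\epsilon_s|y-x|>0\qquad\text{for all }y\in\partial Q\cap\mathcal X.$$

In both settings this holds initially with $Q=[-2/\epsilon,2/\epsilon]^d$ and $x=0$.

Let $r$ be the longest side of $Q$, and let $E$ be the union of the two cross-sections that cut this side into thirds. Put $\delta=\epsilon r/(20S)\le1$. Estimate $\psi$ uniformly on $E$ to within $\delta$, as described below. If the estimate has minimum at most $-\delta$ on $E\cap\mathcal X$, let $x^+$ be its minimizer. Otherwise let $x^+=x$.

In either case, $\psi(x^+)\le0$ and $\psi(x^+)\le\psi(y)+2\delta$ for $y\in E\cap\mathcal X$. Cut $Q$ along the cross-section farther from $x^+$, which is at distance at least $r/6$, and keep the part containing $x^+$. The triangle inequality gives

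$$f(y)-f(x^+)+\epsilon_s|y-x^+|\ge\psi(y)-\psi(x^+).$$

The right side is positive on the old boundary and at least $-2\delta$ on the new face. Since $2\delta<\epsilon r/(6S)$, the invariant holds with $\epsilon_{s+1}$.

After $S$ rounds, $Q$ has diameter at most $\epsilon$. A minimizer $y^*$ of $\psi$ over $Q\cap\mathcal X$ is interior to $Q$, so its optimality condition gives $|\mathcal G(y^*)|\le2\epsilon$. Since $\mathcal G$ is 3-Lipschitz, $|\mathcal G(x)|\le5\epsilon$.

It remains to estimate $f-f(x)$ on $E$. Use dyadic grids of levels $l=0,\dots,L$, where $L$ is the first level with $4^{-L}r^2\le\delta/2$. Link every node to a nearest node of the previous level, and link the nodes of level 0 to $x$. Estimate the difference along each link to within $\delta/(2L+2)$. Summing along links and interpolating multilinearly gives error at most $\delta$.

Because $E$ has dimension at most two, level $l$ has $O(4^l)$ links of length $O(2^{-l}r)$. It therefore costs $\tilde O(4^l+r^2/\delta^2)=\tilde O(\epsilon^{-2})$ queries. There are only logarithmically many levels and rounds. □

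### D. Proof of Lemma 4

*Proof.* Let $f(x;\xi)=f(x)+\langle\xi,x\rangle$, where $\xi\sim\mathcal N(0,\sigma^2I)$ is conditioned on $\|\xi\|_\infty\le1/2$ and $\sigma^{-2}=8\log(16dT)$. Then A1 and A2 hold. Removing the conditioning changes the law of the whole run by at most $1/8$ in total variation, so we analyze Gaussian noise.

Fix the algorithm's random seed and use the coordinates $y=x/\epsilon$. After normalization, a query returns

$$\frac{G(y')-G(y)}{|y'-y|}+\mathcal N(0,\tau^2),\qquad\tau=\sigma/\epsilon.$$

Charge lock $j$ the average of $w_j$ over the segment $[y,y']$. The charges of all queries to all locks total at most $T\Lambda$. By (3), some fixed lock $j$ has expected total charge at most $k^2\tau^2/8$.

Reveal $\mathcal F_j$, and abort the algorithm just before its charge to this lock would exceed $k^2\tau^2$. This changes the output with probability at most $1/8$.

Let $\mathbb P$ be the joint law of the instance and this stopped run. Let $\mathbb P^0$ be the corresponding law when the queries are answered using $G^j$ in place of $G$.

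Condition on $\mathcal F_j$. Under $\mathbb P^0$, the $s$-th answer is a known number plus $\langle\theta^j,v_s\rangle$ plus noise. Here $v_s$ is the difference quotient of $V^j$, and $|v_s|^2$ is at most the charge of that query. Hence $J=\tau^{-2}\sum_sv_sv_s^\top$ has trace at most $k^2$.

Let $\nu_\theta$ be the law of the transcript for key $\theta$, and let $\nu$ be its mixture over the auxiliary prior $\theta\sim\mathcal N(0,I/k)$. The posterior is Gaussian with precision $kI+J$. By Bayes' rule, for $|\theta|\le1$,

$$\frac{d\nu_\theta}{d\nu}=\frac{\text{posterior density at }\theta}{\text{prior density at }\theta}\le\det(I+J/k)^{1/2}e^{k/2}\le(2e)^{k/2}.$$

So $\mathbb P^0$ is at most $(2e)^{k/2}$ times a law under which the transcript and the instance are independent given $\mathcal F_j$.

Two bounds follow. First, the output $\hat y$ satisfies

$$\mathbb P^0(|\hat y-q|\le\rho^{1/4})\le(2e)^{k/2}100^{-k}\le1/8.$$

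Second, the squared difference between the two mean answers to a query is at most the segment average of $|\nabla(G-G^j)|^2$. The chain rule for relative entropy and (2) give

$$\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P)\le\frac{(2e)^{k/2}}{2\tau^2}\,100^{-k}k^2\tau^2\le\frac1{32}.$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [4] bounds the total variation distance by $1/8$.

Adding the four terms of size $1/8$, the original algorithm has $|\hat y-q|>\rho^{1/4}$ with probability at least $1/2$. On that event, $|\nabla f(\hat x)|\ge\epsilon$. If $\mathcal X=\mathbb R^d$ or $|\hat x|\le1/2$, then $\mathcal G(\hat x)=\nabla f(\hat x)$. Otherwise (M2) gives $\langle\nabla f(\hat x),\hat x\rangle\ge\epsilon|\hat x|$, and (1) gives $|\mathcal G(\hat x)|\ge\epsilon/2$. Averaging over the seed and choosing a realization finishes the proof. □

### E. Proof of Lemma 5

*Proof.* Dots denote derivatives in $t$. The formulas agree at the phase boundaries, where the transition parameters have zero derivative. So $F$ is $C^1$.

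All amplitudes $a$ lie in $[H,CH]$. Each bump has $|\dot p|+|\dot r|\le C$ and $|\ddot p|+|\ddot r|\le C/W$. Its first and second derivatives in $(t,y)$ are therefore $O(1/W)$ and $O(1/W^2)$, where we use $|\chi'(u)|\le4u_+$ near its center. Together with (M1) and (4), this gives the stated size and smoothness bounds.

For $|t-t^*|\le W/2$ we have $\dot a=2-4(t-t^*)$. Items 2 and 3 now follow directly from the formulas.

For item 1, suppose $|\nabla F|\le\delta$ at some point, where $\delta$ is a small absolute constant. In the opening phase, $\nabla\phi$ and $-\nabla_yD$ both point radially outward. In all later phases, $\phi=0$ on the support of $D$. Off that support, $\partial_tF=1$.

*Opening, Travel and Widen.* Here $D=a\Phi$, $\dot a=2$ and $|\partial_t\Phi|\le C|\nabla_y\Phi|$. Therefore

$$|\nabla_yF|\ge a|\nabla_y\Phi|\ge|\chi'|/3,\qquad|\partial_tF-(1-2\Phi)|\le C|\nabla_yF|.$$

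By (5), the first bound forces $\Phi$ to be within $C\delta^2$ of 0 or 1. The second then gives $|\partial_tF|\ge1/2$, a contradiction.

*Enter.* Here $\partial_tF=1-\Phi\,(2+\dot\lambda(h-G_i))$, which is at most $-1/2$ if $\Phi\ge3/4$.

If $\Phi<3/4$, then $|y-p_i|>\rho$. By (M2), the derivative of $F$ away from $p_i$ is at least $a|\nabla_y\Phi|\ge H|\chi'|/(2\rho)$. By (5), $\Phi\le C\delta^2\rho/H$. Since $\dot\lambda\le2/\rho$, we get $\partial_tF\ge1/2$, a contradiction.

*Leave.* Write $\Phi=\Phi_{p_i,\rho}$, $\Xi=\Phi_{e_i,0}$, $a^+=a_{i+1}+2t$ and $s=|y-e_i|$.

If $s\ge W$, then $\Xi=0$, so $\partial_tF\ge1-2(1-\lambda)\Phi$. Also $|\nabla_yF|\ge(1-\lambda)\Phi$. This follows from $|\nabla G_i|\ge1$ when $|y-p_i|\le\rho$, and from the outward derivative in (M2) otherwise. Hence $\partial_tF+2|\nabla_yF|\ge1$, a contradiction.

Now let $s<W$, so that $\Phi=1$. With $\mathbf u=(y-e_i)/s$,

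$$\partial_tF=-1+2\lambda(1-\Xi)+\dot\lambda Z,\qquad\nabla_yF=(1-\lambda)\nabla G_i+\lambda g\,\mathbf u,\tag{8}$$

where $Z=a^+(1-\Xi)-(G_i-G_i(q_i))$ and $g=a^+|\chi'(s/W)|/W$. Since $\nabla G_i(q_i)=0$, smoothness and (5) give

$$|\nabla G_i|\le s,\qquad s^2/2\le Z\le Cs^2,\qquad4\min(s,W-s)\le g\le Cs.$$

If $s\le\rho^{1/4}$, then $\partial_tF\le-1+C\rho^{-1/2}$, a contradiction. So assume $s>\rho^{1/4}$.

We claim that $\lambda\ge3/4$ and $g\le1$. If $s\le\rho^{3/4}$, then (M3) gives $\delta\ge\langle\nabla_yF,\mathbf u\rangle\ge1-\lambda+\lambda g$, which proves the claim.

If $s>\rho^{3/4}$, the first identity in (8) gives $\dot\lambda\le4/s^2$. By (5),

$$\min(\lambda,1-\lambda)=\rho^2\dot\lambda^2/8\le2\rho^2/s^4\le2\rho^{-1/4}/s.$$

If this minimum were $\lambda$, we would have $|\nabla_yF|\ge1/2-C\rho^{-1/4}$. So it is $1-\lambda$, and then $\lambda g\le\delta+2\rho^{-1/4}$. The claim follows.

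Finally, $g\le1$ and $s>\rho^{1/4}$ force $W-s\le1/4$, and hence $\Xi\le1/8$. Then (8) gives $\partial_tF\ge5/16$, a contradiction.

*Closing.* With $s=|y-p_{n+1}|\le W$, we have $|\nabla_yF|\ge4\min(s,W-s)$ and $\partial_tF=1-\dot a\Phi$, where $|\dot a|\le3W$.

If $W-s\le\delta$, then $\Phi\le1/H$ and $\partial_tF\ge1/2$. So $s\le\delta$, and then $|1-\dot a|\le2\delta$. Since $\dot a\ge2$ before $t^*$, this forces $|t-t^\dagger|\le\delta$. The point therefore lies in the excluded unit ball. □

### F. Proof of Lemma 6

*Proof.* Identify $\mathbb R^6$ with $\mathbb C^3$, and define

$$\gamma(s)=\frac{s}{\sqrt3}\big(e^{\mathrm is},e^{\mathrm is^2},e^{\mathrm is^3}\big),\qquad s\ge-1.$$

Then $|\gamma(s)|=|s|$ and $|\gamma'(s)|\asymp1+|s|^3$. The $l$-th derivative in $s$ of the unit tangent is $O(1+|s|^{2l})$. So the derivatives of $\gamma$ with respect to arclength, up to order four, are bounded. The curve is injective, because $\gamma(s)$ and $\gamma(-s)$ have opposite second components.

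We claim that every chord of length $\delta\le c$ subtends an arc of length at most $C\delta$. On $[-1,2]$ this follows from compactness.

Otherwise the endpoints satisfy $1\le s<s'\le s+\delta$. Suppose $s'-s\le C\delta s^{1-l}$, which holds for $l=1$. Then $s'^l-s^l\le C\delta\le\pi$. The $l$-th component of the chord now gives $s(s'^l-s^l)\le C\delta$, so $s'-s\le C\delta s^{-l}$. Applying this for $l=1,2,3$ proves the claim.

Dilate $\gamma$ by $C'Rn^{-1/3}\ge C'W$, with $C'$ large, and parametrize by arclength from the origin. The range $-1\le s\le n^{1/3}$ covers $-W\le t\le5nR$, and the three displayed bounds follow.

If two normal discs of radius $5W$ met at a point $x$, the claim would put their centers on an arc of length at most $CW$. For large $C'$, the function $|x-\Gamma(t)|^2$ is strictly convex on such an arc. It cannot have two critical points there, so the discs are disjoint. □

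### G. Proof of Lemma 7

*Proof.* For $\ell=6$, use the curve of Lemma 6. For $\ell=1$, use $\Gamma(t)=t$. Points of the tube have smooth coordinates $x=\Gamma(t)+z$ with $z\perp\dot\Gamma(t)$ and $|z|<5W$, where $z=0$ if $\ell=1$. We have

$$\nabla t=\frac{\dot\Gamma}{1-\langle z,\ddot\Gamma\rangle},\qquad\nabla|z|^2=2z.$$

So $2/3\le|\nabla t|\le2$, and the $l$-th derivative of $t$ is $O(W^{1-l})$ for $l=2,3$. Define

$$\begin{aligned}
b(x)&=(H/R_o)\sqrt{W^2+|x|^2},\\
\omega&=\chi(|y|/R-1)\,\chi(-4t/W-1)\,\chi(4(t-t^*)/W-1),\\
\Psi&=\omega\,\chi(|z|/W-1),\\
\tilde G&=\phi(y)+b(x)-8H\omega\,\chi\big(|z|/(4W)\big)-\Psi\,(b-t+D+8H).
\end{aligned}$$

The last two terms are compactly supported in the tube, and we extend them by zero. Note that $b-t+D+8H\ge0$ and $|\nabla b|\le H/R_o\le W$.

By Lemma 5, $|\nabla\tilde G|\le CW$ and $\nabla\tilde G$ is $C$-Lipschitz. Also $\tilde G=O(H)$ on balls of radius $O(R_o)$. Outside $B(CR_o)$ we have $\tilde G=\phi+b$, whose radial derivative there is at least $c$.

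Whenever $|\Gamma(t)|\ge W/5$,

$$\operatorname{sign}(t)\langle\nabla b,\dot\Gamma\rangle=\frac H{R_o}\,\frac{|\Gamma|\,\big|\frac d{dt}|\Gamma|\big|}{\sqrt{W^2+|x|^2}}\ge\frac{cH}{nR}\ge c.\tag{9}$$

In any direction $v$ with $\partial_v|z|^2=0$ and $\partial_v\omega\le0$,

$$\partial_v\tilde G\ge\partial_v\phi+(1-\Psi)\,\partial_vb+\Psi\,\partial_v(t-D).\tag{10}$$

We bound $|\nabla\tilde G|$ from below in six cases, each of which excludes the earlier ones. The curvature bound gives $|\Gamma(t)|\ge0.9|t|$ for $|t|\le W$.

1. If $|y|\ge R$, apply (10) with $v=(0,y/|y|)$. The derivative is at least 1.
2. If $x$ lies outside $\{-W/2<t<t^*+W/2,\ |z|<4W\}$, then $\nabla_x\tilde G=\nabla b$. Considering a nearest point of the curve shows that $|x|\ge W/5$, so $|\nabla b|\ge c$.
3. If $t\notin[-W/4,t^*+W/4]$, apply (10) with $v=(\operatorname{sign}(t)\dot\Gamma,0)$. By (9) and item 2 of Lemma 5, the derivative is at least $c$. In the remaining cases $\omega=1$.
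4. If $|z|\ge2W$, then $\nabla_x\tilde G$ equals $\nabla b$ plus a nonnegative multiple of $z$. When $|\Gamma|\ge W$, use (9). Otherwise $\langle x,z/|z|\rangle\ge W$, and the derivative along $z/|z|$ is at least $c$.
5. If $W\le|z|\le2W$, the derivative along $z/|z|$ is at least $2|z|-|\nabla b|\ge W$.
6. If $|z|\le W$, then $\tilde G=F(t,y)+|z|^2-16H$. By orthogonality, $|\nabla\tilde G|\ge c(|\nabla F|+|z|)$.

Hence $|\nabla\tilde G|\ge c$ outside a ball of radius $C$ about $X^\dagger=(\Gamma(t^\dagger),p_{n+1})$.

By item 3 of Lemma 5, $X^\dagger$ is a critical point at which the Hessian is at least $2I$. The third derivatives are $O(1/W)$ within distance $cW$ of it. So $\tilde G$ is 1-strongly convex on a ball of radius $cW$ about $X^\dagger$.

Set $G^+(X)=K^{3/2}\tilde G(X/K)$. This multiplies slopes by $\sqrt K$ and divides the smoothness constant by $\sqrt K$. Choosing $K$, then $C_2$, then $C_1$ sufficiently large gives (M1) and (M2). If $R_o\le H^{0.6}$, then $(C_2R_o)^{3/4}\le cW$ for large $H$, so strong convexity gives (M3). Identity (6) and the properties of $\Psi$ follow from the definitions. □

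### H. Proof of Lemma 8

*Proof.* Lemma 7 gives (M1)–(M3). For stage $i$ and lock $j$ of $G_i$, let $\mathcal F_{ij}$ be generated by $p_1,\dots,p_i$, the first $i-1$ copies, and the $j$-th $\sigma$-field of the $i$-th copy.

Define $D^{ij}$ as follows.

- Before the Enter phase of stage $i$, it equals $D$.
- During the Enter and Leave phases of stage $i$, use the formula for $D$ with $G_i^j$ in place of $G_i$, and delete the term containing $\Phi_{e_i,0}$.
- Afterwards, it is zero.

This function is $C^1$ and affine in the key of $G_i^j$, with $\mathcal F_{ij}$-measurable coefficients. Substituting it for $D$ in (6) defines a lock of $G^+$. There are $nN\le nh\le H$ such locks.

The point $p_{n+1}$ is independent of $\mathcal F_{ij}$. So the exit lies in a given ball of radius $u$ with conditional probability at most $(4u/R)^m$. This proves (M5) with $C_0=4C_2$.

By (6), passing from the chain to $G^+$ increases $[\cdot]_H$ by at most a constant factor. It therefore suffices to bound the weights at a fixed point $(t,y)$ of the chain. Write

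$$D-D^{ij}=-\zeta_i\,(G_i-G_i^j)+Y_i.\tag{11}$$

The multiplier $\zeta_i$ equals $\lambda\Phi_{p_i,\rho}$ in the Enter phase of stage $i$, equals $(1-\lambda)\Phi_{p_i,\rho}$ in its Leave phase, and is zero otherwise. The term $Y_i$ consists of the deleted bump and all of $D$ after stage $i$. The coefficient of the key in $D^{ij}$ is $-\zeta_iV_i^j$.

We have $0\le\zeta_i\le1$ and $|\nabla\zeta_i|\le C/\rho\le C/\sqrt h$. Hence $[\zeta_iu]_H\le C[u]_h$ for every map $u$. At a given time only one stage contributes, and only for $|y-p_i|\le3\rho$. By (M4) for that copy, the terms involving $\zeta_i$ have total weight at most $C\Lambda$.

For the remaining term, $[Y_i]_H\le CH$. At time $t$, its support lies in one of two kinds of ball.

- During the Leave phase of stage $i$ and the first half of the next Travel phase, the radius is $W$. The center contains $q_i$ with coefficient at least $1/2$. Conditionally on $\mathcal F_{ij}$ and $p_{i+1}$, (M5) shows that this ball contains $y$ with probability at most $(2C_0W/\rho)^{m-6}$.
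- At later times, the radius is at most $3\rho$. The center contains some $p_l$ with $l>i$, with coefficient at least $1/2$. Conditioning on everything except $p_l$ bounds the probability by $(24\rho/R)^m$.

By (7) and $m-6\ge k/2$, both probabilities are at most $100^{-k}H^{-2}$ when $C_3$ is large. Summing over at most $H$ locks, the terms $Y_i$ have total weight at most $C$. This proves (M4) everywhere. □

### I. Proof of Lemma 9

*Proof.* Put $K_1=C_2C_3$, $H_0=H$ and $E_0=K_1H^{2/(d-12)}$. Define

$$E_{i+1}=\min(E_i^2,H_i^{1/50}),\qquad H_{i+1}=H_iE_i^2/E_{i+1}^4,\qquad\rho_i=\sqrt{H_i}\,E_i^2.$$

Then $\rho_{i+1}=\sqrt{H_i}\,E_i$. Stop at the first index $J$ for which $H_J\le H_*$ or $J=\lfloor d/24\rfloor$.

For large $d_0$ and $H_*$, we have $E_0\le H^{1/50}$. Since $H_{i+1}\ge H_i^{0.92}$, we have $E_i\le H_i^{1/46}$ throughout. It follows that

$$\rho_i\le H_i^{0.55},\qquad E_{i+1}\ge E_i^{0.92},\qquad E_i\le H_i/H_{i+1}\le\min(E_i^6,H_i^{0.08}).$$

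Induction also gives $E_i\ge\min(E_0^{2^i},H_i^{1/50})$. In particular,

$$E_i\ge K_1H_i^{4/d}\qquad(1\le i<J).\tag{12}$$

After at most $1+\min(\log_2d,\log_2\log H)$ steps, we have $E_i\ge H_i^{1/50}$, and from then on $H_{i+1}\le H_i^{0.98}$. Therefore

$$J\le C\log\log H,\qquad H_*^{0.92}\le H_J\le\max\big(H_*,H^{e^{-cd}}\big).\tag{13}$$

*The base maze.* Let $k=d-6J$, $h=H_J$ and $\rho=\rho_J$. Take $\theta$ uniform on the unit ball of $\mathbb R^k$, and set

$$q=\rho\theta/2,\qquad G(y)=\rho^{-1/4}\big(|y|^2/2-\langle q,y\rangle\big).$$

Since $\nabla G=\rho^{-1/4}(y-q)$ and $\rho\le h^{0.55}$ is large, (M1)–(M3) hold. Use one lock, with the trivial $\sigma$-field, $G^1=G$ and $V^1(y)=-\rho^{3/4}y/2$. Its leak is at most $h$, and (M5) holds.

*The recursion.* For $i=J-1,\dots,0$, apply Lemma 8 to the maze of height $H_{i+1}$ and radius $\rho_{i+1}$. Use $H_i/C_1$ and $\rho_i/C_2$ as the parameters $H$ and $R$, and take $n=\lfloor cH_i/H_{i+1}\rfloor$.

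The displayed bounds verify the size conditions when $c$ is small and $C_3,H_*$ are large. Condition (7) holds for $i=0$ because $m-6=d-12$. It holds for $i\ge1$ by (12), because $m-6\ge d/2$. Each application produces a maze of height $H_i$ and radius $\rho_i$.

The final maze has $N\ge c^JH/H_J$ and $\Lambda\le C^JH_J$. The claim follows from (13). □

### J. Proof of Proposition 10

*Proof.* The upper bound is Proposition 3. For the lower bound, take the maze of Lemma 9 and set $\epsilon=1/(2\rho)$. Then $\epsilon\sup|\nabla G|\le1/2$. The exit condition of Lemma 4 follows from (M5), since $k\le d-6$ and $\rho$ is large.

Here $\epsilon^{-2}\asymp H^{(d-4)/(d-12)}$. So (3) holds whenever

$$T\log(16dT)\le\frac{d^2H^\alpha}{(C\log H)^C},\qquad\alpha=\frac{2d-16}{d-12}-e^{-cd}.$$

We can satisfy this with some $H>H_*$ of size $\tilde O((T/d^2)^{1/\alpha})$. For large $d$,

$$\frac{d-4}{(d-12)\alpha}=\frac12+\frac2{d-8}+O(e^{-cd})\le\frac12+\frac2{d-9}.$$

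Lemma 4 now gives $\mathcal R_B\ge\epsilon^2/8\ge\tilde\Omega\big((d^2/T)^{1/2+2/(d-9)}\big)$. □

### K. Proof of Proposition 11

*Proof.* For $d\le3$, the upper bound is in Proposition 3. For the lower bound, take $f(x;\xi)=\eta(|x|)+\xi x_1/2$, where $\eta'(s)=\min(s,1/2)$ and $\xi\in\{-1,1\}$ has mean $\pm c/\sqrt T$.

In both settings $\mathcal G=\nabla f$ on $\mathcal X$, and the two gradients differ by $c/\sqrt T$ everywhere. For small $c$, the two laws of $T$ samples are within $1/2$ in total variation. So the minimax error is $\Omega(1/T)$.

Now let $d\ge4$ and $m=d-1\ge3$. For a large integer $n$, set

$$H=n^{26},\qquad R=n^{25},\qquad\rho=n^{22},\qquad W=n^{13},\qquad h=7\rho.$$

Let $q$ be uniform on $B(\rho/2)$. Put $G(y)=\eta(|y-q|)$, where now $\eta(0)=0$ and $\eta'(s)=\min(s,2)$. Conditions (M1)–(M3) and (4) hold.

Give $G$ one lock with $k=1$, the trivial $\sigma$-field and $A^1=V^1=0$. Apply Lemma 7 with $\ell=1$, and define $n$ locks as in the proof of Lemma 8. We bound the conditional mean squared gradient of each part of (11).

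- The term $\zeta_iG_i$ has gradient at most $C$ and is present only in stage $i$.
- A bump of radius $W$ in $Y_i$ has squared gradient at most $CH$. It covers a given point with probability at most $C(W/\rho)^3$.
- Every other part of $Y_i$ has gradient at most $CH/u$ and lies within distance $Cu$ of some $p_l$ with $l>i$, where $W\le u\le2\rho$. It contributes at most $C(H/u)^2(u/R)^3\le CH^2\rho/R^3$.

On these supports, $\Psi$ differs from 1 only in the closing phase, where the second bound still applies. The weights with $h=\infty$ therefore sum to at most

$$C\big(1+nHW^3/\rho^3+nH^2\rho/R^3\big)=3C.$$

The exit condition of Lemma 4 holds because $p_{n+1}$ is uniform on $B(R/4)$ and $H^{1/4}/R\to0$.

Take $\epsilon=1/(2C_2H)$. By (M2), $G^+$ attains its minimum within its radius, so the initial gap of $f$ is at most $2C_1H\epsilon^2\le1$. Condition (3) holds for $T\log(16dT)\le cn^{53}$, and $\epsilon^2\asymp n^{-52}$. This proves the claim in both settings. □

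### L. Proof of Proposition 12

*Proof.* Take the maze of Lemma 9 and set $\epsilon=1/(2\sqrt H)$. Then $\epsilon\sup|\nabla G|\le1/2$. By (M1) and (M2), the initial gap of $f$ is at most $2H\epsilon^2\le1$.

The exit condition of Lemma 4 holds as in the proof of Proposition 10. Condition (3) holds for some $H>H_*$ of size $\tilde O\big((T/d^2)^{1/(2-e^{-cd})}\big)$. Hence

$$\mathcal R_\infty(d,T)\ge\frac1{32H}\ge\tilde\Omega\big(d\,T^{-1/2-e^{-cd}}\big).$$

When $d\ge C\log\log T$, we have $T^{e^{-cd}}=O(1)$, and this matches Proposition 3. □
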